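\documentclass[10pt, journal, onecolumn, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\b}[1]{\mathbf{#1}}

\begin{document}

\title{Correlated Wiener Sources: A Short Proof of the\\ Age Bounds and Scheduling Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a monitor that tracks a discrete-time Wiener process with increment covariance $Q$ by reading one coordinate per slot, chosen without access to the current state. For invertible $Q$, Ramakanth, Tripathi and Modiano bounded the error of each source above and below by multiples of its Age of Information (AoI). They deduced that two Max-Weight policies are optimal up to an explicit factor depending on $Q$. We give a short, self-contained proof with the same constants, after correcting an off-by-one in the printed index of one policy. The proof consists of one induction and two telescoping sums, all of which hold on every sample path. The two sums also have matrix versions. These show that, if $Q$ is invertible or the initial state is known, the optimal error is within a factor of two of $(\tr Q^{1/2})^2-\tr Q$.
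\end{abstract}

\section{Introduction}
\subsection{Motivation}
A base station that shares one wireless channel among many sensors must decide in every slot whose data to refresh. If the sensors observe independent random walks, the error in each estimate is proportional to the age of the latest sample, so it suffices to schedule for age. If the walks are correlated, a sample from one sensor also improves the other estimates, and the error depends on the whole past schedule.

Ramakanth, Tripathi and Modiano \cite{RTM} showed that age still controls the error. Suppose that there are $M\ge2$ sensors and that the increments have covariance $Q\succ0$. Let $q_{ii}$ be the variance of the $i$th increment, and let $\tilde q_{ii}$ be its conditional variance given the other increments. Put
\[
\Phi=\Big(\sum_i\sqrt{q_{ii}}\Big)^2-\sum_i q_{ii},\qquad
\tilde\Phi=\Big(\sum_i\sqrt{\tilde q_{ii}}\Big)^2-\sum_i\tilde q_{ii}.
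\]
Their main result \cite[Theorems 1--3, 5 and 6]{RTM} concerns \emph{oblivious} policies, which may use past samples but not the current state. It has two parts. First, once sensor $i$ has been sampled, its mean squared error $\sigma_i(t)$ and its age $h_i(t)$ satisfy
\begin{equation}\label{eq:mainA}
\tilde q_{ii}\,h_i(t)\le\sigma_i(t)\le q_{ii}\,h_i(t).
\end{equation}
Second, the optimal long-run error and the errors of the Maximum Expected Error (MEE) and Maximum Weighted Age (MWA) policies satisfy
\begin{equation}\label{eq:mainB}
\tfrac12\tilde\Phi\le P_{OPT}\le\max\{P_{MEE},P_{MWA}\}\le\Phi .
\end{equation}
Both policies are therefore within a factor $2\Phi/\tilde\Phi$ of optimal. Here MWA must use the age just before sampling, as the drift calculation in \cite{RTM} does; see Section \ref{sec:policies}.

We prove \eqref{eq:mainA} and \eqref{eq:mainB} from the formula for conditioning a Gaussian vector on one coordinate. There are three steps.
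\begin{enumerate}
\item \emph{The lower bound in \eqref{eq:mainA}.} The proof in \cite[Appendix C]{RTM} relaxes the set of allowed measurements, follows three coupled block recursions, and uses three auxiliary matrix lemmas. We instead claim the bound for every linear combination of the sources in which source $i$ has coefficient one. Sampling another source merely exchanges one such combination for another, so the stronger claim follows at once by induction.
\item \emph{The lower bound in \eqref{eq:mainB}.} Here \cite{RTM} invokes the universal AoI bound of \cite{Kadota}, which rests on an analysis of inter-delivery times and an optimization over sampling frequencies. We replace that theorem by the expansion of one sum of squares.
\item \emph{The upper bound in \eqref{eq:mainB}.} We keep the Lyapunov functions of \cite{RTM}, but treat both policies in one deterministic calculation. No randomized policy has to be analyzed.
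\end{enumerate}

\subsection{Prior Works}
The closest work is \cite{RTM}, to which the model, the two policies and the bounds \eqref{eq:mainA}--\eqref{eq:mainB} are due. It builds on the equivalence between error and age for a single Wiener source \cite{Sun}.

Two later papers obtain related lower bounds by giving the receiver extra information about the other sources. Shisher, Tripathi, Chiang and Brinton \cite[Lemma 2]{Shisher} treat general losses, assuming a Markov condition, signal-agnostic scheduling, and a receiver that uses the latest sample of each source. They note that their bound reduces to the one in \eqref{eq:mainA} for Gaussian linear systems. Li, Uysal and Skoglund \cite[Theorem 2]{Li} appeal to the same idea for a latest-sample receiver in continuous time, with a weight no larger than $\tilde q_{ii}$. They also show that, when all samples are kept, schedules with equal weighted AoI can have different errors. Our induction needs no auxiliary receiver. It applies directly to schedules that react to past sample values, under which the ages and the noise are dependent.

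Our tools have classical origins. The description of a Schur complement as a minimum, and the superadditivity that follows, belong to the theory of shorted operators \cite{AT}. Square-root lower bounds and greedy rules for linear age costs were studied in broadcast and maintenance scheduling \cite{AW,AGH,BBNS}, and later for AoI \cite{Kadota,KM}. Squaring a recursion to bound its mean is Kingman's device for queues \cite{Kingman}. Talak, Karaman and Modiano \cite[Lemma 2]{Talak} use a quadratic in the age to express the average AoI of policies with bounded second moments. Our sum of squares is such a quadratic, chosen so that it gives the final bound with no moment assumption or further optimization. To our knowledge, its matrix version and the resulting Theorem \ref{thm:general} are new.

\subsection{Outline}
Sections \ref{sec:model} and \ref{sec:kalman} give the model and the covariance recursion. Sections \ref{sec:age}, \ref{sec:scaling} and \ref{sec:policies} carry out the three steps above and complete the proof. Section \ref{sec:ext}, which that proof does not use, treats singular covariances and diagonal system matrices.

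\subsection{Notation}
We write $v^i$ for the $i$th entry of a vector $\b v$, and $\b e_i$ for the $i$th standard basis vector. The entries of $Q$ and $P_t$ are $q_{ij}$ and $p_{ij}(t)$. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite order, and $\lambda_k(\cdot)$ is the $k$th largest eigenvalue. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Sums over $i$ run from $1$ to $M$.

\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
The state $\b x_t\in\R^M$, with $M\ge2$, evolves as
\[
\b x_{t+1}=\b x_t+\b w_t .
\]
The increments $\b w_t\sim\mathcal N(0,Q)$ are independent of one another and of $\b x_0\sim\mathcal N(\hat{\b x}_0,\Sigma_0)$, where $\Sigma_0\succeq0$ is arbitrary. Until Section \ref{sec:ext} we assume $Q\succ0$.

In slot $t\ge1$ the monitor selects a sensor $\pi(t)$ and receives $y_t=x_t^{\pi(t)}$. A policy is \emph{oblivious} if $\pi(t)$ is a function of $y_1,\dots,y_{t-1}$ and of a random seed independent of the process. Let $\mathcal F_t$ be the $\sigma$-field generated by the seed and $y_1,\dots,y_t$. The ages start at $h_i(0)=0$ and obey
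\begin{equation}\label{eq:age}
h_i(t)=\begin{cases}0,&i=\pi(t),\\ h_i(t-1)+1,&i\ne\pi(t).\end{cases}
\end{equation}

\subsection{The Optimization Problem}
Under any policy, the mean squared error is minimized by $\hat{\b x}_t=\E[\b x_t\mid\mathcal F_t]$. We set
\[
P_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|\b x_t-\hat{\b x}_t\|^2,\qquad
P_{OPT}=\inf_{\pi\text{ oblivious}}P_\pi .
\]
All our bounds remain valid with $\liminf$ in place of $\limsup$.

\section{Kalman Filter: The Covariance Recursion}\label{sec:kalman}
Under an oblivious policy, the law of $\b x_t$ given $\mathcal F_t$ is Gaussian. Its covariance $\Sigma_t$ follows the Kalman recursion \cite{Kalman}
\begin{equation}\label{eq:kalman}
P_t=\Sigma_{t-1}+Q,\qquad
\Sigma_t=P_t-\frac{P_t\b e_j\b e_j^TP_t}{p_{jj}(t)},\qquad j=\pi(t).
\end{equation}
Indeed, suppose that the claim holds at time $t-1$. The increment $\b w_{t-1}$ is independent of $(\b x_{t-1},\mathcal F_{t-1})$. So, given $\mathcal F_{t-1}$, the state $\b x_t$ is Gaussian with covariance $P_t$, and the index $j$ is fixed. Conditioning on the $j$th coordinate, whose variance is $p_{jj}(t)\ge q_{jj}>0$, gives \eqref{eq:kalman}.

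Let $\sigma_i(t)$ be the $i$th diagonal entry of $\Sigma_t$. Then $\E[(x^i_t-\hat x^i_t)^2]=\E[\sigma_i(t)]$, and the total error is $\E[\tr\Sigma_t]$. From now on we study \eqref{eq:age} and \eqref{eq:kalman} along a fixed sequence of decisions, and take expectations only at the end.

\section{Monitoring Error and Age of Information}\label{sec:age}
Let $Q_{-i}$ be $Q$ without its $i$th row and column, and let $\b q_i$ be the $i$th column of $Q$ without its $i$th entry. Thus $\tilde q_{ii}=q_{ii}-\b q_i^TQ_{-i}^{-1}\b q_i$. If $v^i=1$ and $\b u$ lists the other entries of $\b v$, then $\b v^TQ\b v=q_{ii}+2\b q_i^T\b u+\b u^TQ_{-i}\b u$. This is least at $\b u=-Q_{-i}^{-1}\b q_i$, so
\begin{equation}\label{eq:schur}
\tilde q_{ii}=\min\{\b v^TQ\b v:\ v^i=1\}>0 .
\end{equation}

\begin{theorem}\label{thm:age}
Let $Q\succ0$. For every sequence of decisions, every sensor $i$ and every $t\ge0$,
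\[
\sigma_i(t)\ge\tilde q_{ii}\,h_i(t).
\]
If sensor $i$ has been sampled by time $t$, or if $\sigma_i(0)=0$, then also $\sigma_i(t)\le q_{ii}\,h_i(t)$.
\end{theorem}

\begin{proof}
The diagonal of \eqref{eq:kalman} gives
\begin{equation}\label{eq:diag}
\sigma_{\pi(t)}(t)=0,\qquad \sigma_i(t)\le\sigma_i(t-1)+q_{ii},
\end{equation}
and the upper bound follows, as in \cite{RTM}.

The lower bound is the case $\b v=\b e_i$ of the following claim, which we prove by induction on $t$:
\begin{equation}\label{eq:claim}
\b v^T\Sigma_t\b v\ge\tilde q_{ii}\,h_i(t)\qquad\text{whenever }v^i=1 .
\end{equation}
If $h_i(t)=0$, this holds because $\Sigma_t\succeq0$. Otherwise $t\ge1$ and $j=\pi(t)\ne i$. The vector $\b z=\b v-\big(\b e_j^TP_t\b v/p_{jj}(t)\big)\b e_j$ then still has $z^i=1$. By \eqref{eq:kalman}, the induction hypothesis and \eqref{eq:schur},
\begin{equation}\label{eq:step}
\b v^T\Sigma_t\b v=\b z^TP_t\b z=\b z^T\Sigma_{t-1}\b z+\b z^TQ\b z\ge\tilde q_{ii}\,h_i(t-1)+\tilde q_{ii}.
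\end{equation}
The right side equals $\tilde q_{ii}\,h_i(t)$.
\end{proof}

\subsection*{Discussion of the Bounds}
The first equality in \eqref{eq:step} is the familiar Joseph form of the update; both sides expand to $\b v^TP_t\b v-(\b e_j^TP_t\b v)^2/p_{jj}(t)$. The error $\sigma_i(t)$ itself is hard to follow from slot to slot, because a sample from a correlated sensor can reduce it sharply. The minimum of the quadratic form over $v^i=1$ is unchanged by such a sample, and each increment raises it by at least $\tilde q_{ii}$.

Taking expectations gives \cite[Theorems 1 and 2]{RTM}. The proviso in the upper bound is implicit there, since age is measured from the latest sample.

\section{Scaling of the Optimal Monitoring Error}\label{sec:scaling}
We next use the constraint that only one age is reset per slot.

\begin{theorem}\label{thm:lower}
If $Q\succ0$, then $P_{OPT}\ge\tilde\Phi/2$.
\end{theorem}

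\begin{proof}
Put $b_i=\sqrt{\tilde q_{ii}}$ and $B=\sum_ib_i$, and define
\[
V(t)=\sum_i\big(B-b_ih_i(t)\big)^2 .
\]
The sensor sampled in slot $t+1$ contributes $B^2$ to $V(t+1)$, and every other age grows by one. Hence
\[
V(t+1)\le B^2+\sum_i\big(B-b_ih_i(t)-b_i\big)^2=V(t)+2\sum_i\tilde q_{ii}\,h_i(t)-\tilde\Phi .
\]
By Theorem \ref{thm:age}, the last sum is at most $\tr\Sigma_t$. Summing over $t<T$, with $V(T)\ge0$ and $V(0)=MB^2$, gives
\[
\frac1T\sum_{t=0}^{T-1}\tr\Sigma_t\ge\frac{\tilde\Phi}{2}-\frac{MB^2}{2T}
\]
for every sequence of decisions. Take expectations and let $T\to\infty$.
\end{proof}

The $i$th square vanishes at age $B/b_i$, which is the sampling interval prescribed by the square-root rule. Since $\tilde\Phi=\sum_{i\ne j}b_ib_j$, the bound grows at least quadratically in $M$ when the $\tilde q_{ii}$ stay bounded away from zero.

\section{Analysis of the Scheduling Policies}\label{sec:policies}
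The two policies of \cite{RTM} are
\[
\boxed{\ \pi^{MEE}(t)\in\argmax_i\frac{p_{ii}(t)}{\sqrt{q_{ii}}},\qquad
\pi^{MWA}(t)\in\argmax_i\sqrt{q_{ii}}\,\big(h_i(t-1)+1\big),\ }
\]
with ties broken by any oblivious rule. MWA makes no use of the correlations.

\begin{theorem}[Guarantee for MEE and MWA]\label{thm:policies}
If $Q\succ0$, then $P_{MEE}\le\Phi$ and $P_{MWA}\le\Phi$. Consequently $\tilde\Phi/2\le P_{OPT}\le\Phi$, and
\[
\frac{\max\{P_{MEE},P_{MWA}\}}{P_{OPT}}\le
2\,\frac{\big(\sum_i\sqrt{q_{ii}}\big)^2-\sum_iq_{ii}}{\big(\sum_i\sqrt{\tilde q_{ii}}\big)^2-\sum_i\tilde q_{ii}} .
\]
\end{theorem}

\begin{proof}
Let $d_i(t)=\sigma_i(t)$ for MEE, and $d_i(t)=q_{ii}h_i(t)$ for MWA. Put $S=\sum_i\sqrt{q_{ii}}$ and $L(t)=\sum_id_i(t)/\sqrt{q_{ii}}$. In slot $t+1$, either policy samples a sensor with the largest index $m_i=(d_i(t)+q_{ii})/\sqrt{q_{ii}}$. By \eqref{eq:diag} or \eqref{eq:age}, that sensor contributes zero to $L(t+1)$, and any other sensor $i$ contributes at most $m_i$. The largest index is at least the average of the indices with weights $\sqrt{q_{ii}}/S$, so
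\[
L(t+1)\le L(t)+S-\max_im_i\le L(t)+S-\frac1S\sum_i\big(d_i(t)+q_{ii}\big).
\]
Multiplying by $S$ and summing over $t<T$, with $L(T)\ge0$, gives
\begin{equation}\label{eq:upper}
\frac1T\sum_{t=0}^{T-1}\sum_id_i(t)\le\Phi+\frac{S\,L(0)}{T}.
\end{equation}
Taking expectations proves $P_{MEE}\le\Phi$.

For MWA we have $L(0)=0$. A sensor not sampled before slot $T$ contributes $q_{ii}(T-1)/2$ to the left side of \eqref{eq:upper}, so sensor $i$ is sampled by time $1+2\Phi/q_{ii}$. From then on $\sigma_i(t)\le d_i(t)$ by Theorem \ref{thm:age}, and \eqref{eq:upper} gives $P_{MWA}\le\Phi$. The remaining assertions follow from Theorem \ref{thm:lower}.
\end{proof}

This completes the proof of \eqref{eq:mainA} and \eqref{eq:mainB}.

\subsection*{Remark on the MWA Index}
In \cite{RTM}, MWA is derived and analyzed as the minimizer of the drift of $L$, which is the rule above. The formula displayed there has $h_i(t-1)$ in place of $h_i(t-1)+1$. With ages that reset to zero, the guarantee is false for that formula. For $Q=\operatorname{diag}(100,1)$ it alternates between the two sensors and has error $50.5$, whereas $P_{OPT}\le\Phi=20$ and the asserted ratio is $2$.

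\section{Extensions}\label{sec:ext}
\subsection{General Covariance Matrices}
The two telescoping sums can be applied to the covariance matrix itself, without passing through the ages. This removes the need for $Q$ to be invertible. When $p_{jj}(t)=0$ the sample carries no information, and we read the rank-one term in \eqref{eq:kalman} as zero. Let $R=Q^{1/2}$, with entries $r_{ij}$, and put
\[
\tau=\tr R,\qquad \Psi=\tau^2-\tr Q=\sum_{k\ne l}\sqrt{\lambda_k(Q)\lambda_l(Q)} .
\]

\begin{theorem}\label{thm:general}
Let $Q\succeq0$, and suppose that the range of $\Sigma_0$ lies in the range of $Q$, as it does if $Q\succ0$ or $\Sigma_0=0$. Then
\[
\Psi/2\le P_{OPT}\le\Psi .
\]
If $Q\ne0$, the policy that maximizes $p_{ii}(t)/r_{ii}$ over the sensors with $r_{ii}>0$ has error at most $\Psi$, and hence at most $2P_{OPT}$.
\end{theorem}

\begin{proof}
The case $Q=0$ is trivial. Otherwise let $G=Q^{1/4}$, and use the range condition to write $\Sigma_0=GX_0G$ with $X_0\succeq0$. For $t\ge1$, with $j=\pi(t)$ and $\b g=G\b e_j$, define
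\[
Y_t=X_{t-1}+R,\qquad \b u_t=\frac{Y_t\b g}{\sqrt{\b g^TY_t\b g}},\qquad X_t=Y_t-\b u_t\b u_t^T,
\]
where $\b u_t=0$ if the denominator vanishes. By induction, the Cauchy--Schwarz inequality for the form $Y_t$ gives $X_t\succeq0$, and \eqref{eq:kalman} gives $P_t=GY_tG$ and $\Sigma_t=GX_tG$. In particular, $\tr(RX_t)=\tr\Sigma_t$.

For the lower bound, let $V(t)=\|\tau I-X_t\|^2$. Expanding with $Y_t=X_{t-1}+R$, and then with $Y_t=X_t+\b u_t\b u_t^T$, we obtain
\begin{align*}
\|\tau I-Y_t\|^2&=V(t-1)-2\tau^2+2\tr\Sigma_{t-1}+\tr Q,\\
\|\tau I-Y_t\|^2&=V(t)+2\b u_t^TX_t\b u_t+\big(\|\b u_t\|^2-\tau\big)^2-\tau^2\ \ge\ V(t)-\tau^2 .
\end{align*}
Thus $2\tr\Sigma_{t-1}\ge\Psi+V(t)-V(t-1)$ for every sequence of decisions. Averaging over $t$ and using $V\ge0$ gives $P_{OPT}\ge\Psi/2$.

For the upper bound, note that $p_{jj}(t)=(\b g^T\b u_t)^2\le\|\b g\|^2\|\b u_t\|^2=r_{jj}\|\b u_t\|^2$. A sensor with $r_{ii}=0$ has $G\b e_i=0$, and so $p_{ii}(t)=0$. The stated policy therefore has $\|\b u_t\|^2\ge p_{jj}(t)/r_{jj}\ge(\tr P_t)/\tau$. Since $\tr X_t=\tr X_{t-1}+\tau-\|\b u_t\|^2$, it follows that
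\[
\tr\Sigma_{t-1}=\tr P_t-\tr Q\le\Psi+\tau\,(\tr X_{t-1}-\tr X_t).
\]
Averaging over $t$ and using $\tr X_t\ge0$ finishes the proof.
\end{proof}

Unlike MWA, this policy uses the correlations, and its factor of two does not depend on $Q$. If $Q$ has rank $K\ge1$, the theorem gives
\[
\tfrac12K(K-1)\lambda_K(Q)\le P_{OPT}\le K(K-1)\lambda_1(Q).
\]
The Appendix shows that the theorem also contains the low-rank bounds of \cite[Theorem 4]{RTM}.

The lower bound can be attained by correlated sources. Take two sensors with unit variances and correlation $\rho\in(-1,1)$, and sample them alternately. After the first slot, the total error evolves by the contraction $s\mapsto1-\rho^2/(1+s)$ of $[0,\infty)$, whose fixed point is $\sqrt{1-\rho^2}=\Psi/2$.

\subsection{Diagonal System Matrices}
The induction of Section \ref{sec:age} also gives the closed-form bounds in \cite[Theorems 7 and 8]{RTM}. We do not treat the separate lower bound for general system matrices in \cite[Theorem 9]{RTM}.

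\begin{theorem}
Let $\b x_{t+1}=A\b x_t+\b w_t$, where $Q\succ0$ and $A$ is diagonal with entries $a_{ii}\ge1$. Then Theorem \ref{thm:age} holds with $h_i(t)$ replaced by $f_i(h_i(t))$, where $f_i(h)=\sum_{k=0}^{h-1}a_{ii}^{2k}$.
\end{theorem}

\begin{proof}
Now $P_t=A\Sigma_{t-1}A+Q$, while $f_i(0)=0$ and $f_i(h+1)=a_{ii}^2f_i(h)+1$. The inequality in \eqref{eq:diag} becomes $\sigma_i(t)\le a_{ii}^2\sigma_i(t-1)+q_{ii}$, which gives the upper bound. For the lower bound, apply the induction hypothesis to $A\b z/a_{ii}$, whose $i$th entry is one. Then \eqref{eq:step} becomes
\[
\b v^T\Sigma_t\b v=(A\b z)^T\Sigma_{t-1}(A\b z)+\b z^TQ\b z\ge a_{ii}^2\tilde q_{ii}f_i(h_i(t-1))+\tilde q_{ii}=\tilde q_{ii}f_i(h_i(t)).\qedhere
\]
\end{proof}

\section{Conclusion}
For an invertible increment covariance, the age bounds of \cite{RTM} follow from one observation: sampling another source does not change the coefficient of source $i$ in a linear combination. The scheduling guarantees then follow by telescoping one quadratic function and one linear function. Applied to the covariance matrix, the same two functions determine the optimal error within a factor of two, provided that the initial uncertainty lies in the range of $Q$.

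\appendix[Recovering the Earlier Low-Rank Bounds]
Assume the range condition of Theorem \ref{thm:general}, which is also used in the proof of \cite[Theorem 4]{RTM}. Let $Q$ have rank $K\ge1$, and let $Q'$ be an invertible $K\times K$ principal submatrix. After reordering the sensors, $Q=HQ'H^T$ for an $M\times K$ matrix $H$ whose first $K$ rows form the identity. The constant used in \cite{RTM} is $c=\lambda_1(H^TH)$, so $I\preceq H^TH\preceq cI$. The nonzero eigenvalues of $Q$ are those of $(Q')^{1/2}H^TH(Q')^{1/2}$. Hence
\[
\lambda_k(Q')\le\lambda_k(Q)\le c\,\lambda_k(Q'),\qquad k=1,\dots,K.
\]
Since $\tr Q\ge K\lambda_K(Q')$, the left inequality gives
\[
P_{OPT}\ge\frac\Psi2\ge\frac{K(K-1)}2\lambda_K(Q')\ge\frac{K(K+1)}2\lambda_K(Q')-\tr Q .
\]
The $k$th row of $(Q')^{1/2}$ has norm $\sqrt{q'_{kk}}$, so its diagonal entry is at most $\sqrt{q'_{kk}}$. The right inequality therefore gives
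\[
P_{OPT}\le\Psi\le c\Big(\big(\tr (Q')^{1/2}\big)^2-\tr Q'\Big)\le c\bigg(\Big(\sum_{k=1}^K\sqrt{q'_{kk}}\Big)^2-\sum_{k=1}^Kq'_{kk}\bigg).
\]
These are the two bounds of \cite[Theorem 4]{RTM}.

\end{document}
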